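# Inconsistency of the original Guaranteed Error Machine on well-separated classes

Claude

*Autonomous unpublished manuscript*

**Abstract** The Guaranteed Error Machine (GEM) of Campi (2010) is a classifier that may answer *unknown*. For data with a density, its probability of error is bounded by a Beta variable that depends only on the sample size and on a parameter $k$. We show that the original GEM algorithm can nearly attain this bound, while learning almost nothing, on problems that are trivial for the nearest-neighbor rule. For every $d\ge10$ we construct one fixed distribution in $\mathbb R^d$, made of finitely many well-separated clusters without label noise. For all large sample sizes, with probability at least $1-2/\sqrt d$, GEM is correct on a fraction at most $3/\sqrt d$ of the instances, for every $k>2d$. With the largest admissible $k$, it is wrong on a fraction at least $1-3/\sqrt d$. With this $k$, GEM is inconsistent in every dimension $d\ge2$, and in the plane five rectangles suffice. We trace the failure to an unpenalized term in the convex programs of GEM, and show that penalizing it restores consistency on bounded, separated classes.

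**Keywords** Computational learning theory · Guaranteed Error Machine · Consistency · Lower bounds · Sample compression

## 1 Introduction

### 1.1 Preliminaries and notations

A data generation mechanism is a pair $(\mu,y(\cdot))$, where $\mu$ is a probability on $\mathbb R^d$ and $y(x)\in\{0,1\}$ is the label of the instance $x$. From independent instances $x_1,\dots,x_N$ and their labels, an algorithm builds a classifier $\hat y_N$ with values in $\{0,1,\textit{unknown}\}$. We write

$$PE(\hat y_N)=\mu\big(\hat y_N(x)=1-y(x)\big),\qquad PC(\hat y_N)=\mu\big(\hat y_N(x)=y(x)\big)$$

for the probabilities of a wrong and of a correct answer. Both are random through the sample.

We call a mechanism *clustered* if $\mu$ is carried by finitely many compact convex sets, the *cells*, such that:

- on each cell, $\mu$ has a constant positive density and the label is constant;
- the diameter of every cell is smaller than the distance between any two cells.

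These problems are very easy. Once each cell contains an example, the nearest-neighbor rule has zero error.

### 1.2 What the distribution of $PE(\hat y_N)$ leaves open

The GEM algorithm of (Campi 2010), recalled in Sect. 2, has a parameter $k\le N-1$. Theorem 1 of that paper states that, if $\mu$ has a density,

$$\mu^N\{PE(\hat y_N)\le t\}\ \ge\ F_{k,N-k}(t),\qquad 0\le t\le1,\tag{1}$$

where $F_{k,N-k}$ is the $Beta(k,N-k)$ distribution function. Equality holds for an *ideal* algorithm, which departs from the real one only if the latter runs out of examples to classify.

So GEM either classifies everything or stops when its error is about $k/N$. Relation (1) does not say which of the two happens, or how many correct answers are obtained in return. It is suggested in (Campi 2010, Sects. 1.3 and 4) that simple mechanisms produce few *unknown* answers, and the experiments there show an accuracy at full classification similar to that of standard methods. One may therefore hope to improve (1), or to add a guarantee on $PC(\hat y_N)$, when the mechanism is simple and $N$ is large.

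### 1.3 The lower bounds

Our results limit any such improvement, even for a clustered mechanism that stays fixed as $N\to\infty$.

Theorem 1 gives a clustered mechanism in each dimension $d\ge10$. For large $N$, with probability at least $1-2/\sqrt d$, no $k>2d$ makes $PC(\hat y_N)$ exceed $3/\sqrt d$. In high dimension, increasing $k$ then does little more than turn *unknown* answers into wrong ones. Theorem 2 shows that, for $k=N-1$, the error can fail to vanish in every dimension $d\ge2$.

In both examples the algorithm is trapped in a regime in which it cuts the clusters into a number of thin slices proportional to $N$, with alternating labels.

### 1.4 Bibliographical notes

GEM is an instance of stable sample compression. The relation between the error of such schemes and the number of examples they retain is now well understood, see (Bousquet et al. 2020; Campi and Garatti 2023; Garatti and Campi 2026; Calafiore 2026). Our question is how many examples GEM needs to retain. For other schemes this number is known to be linear in $N$ on suitable distributions, as for the convex hull of points on a circle (Garatti and Campi 2026).

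Manganini et al. (2015) reduce the *unknown* region by voting among several GEMs. Versions of GEM built from spheres are studied in (Carè et al. 2018; Garatti and Campi 2022; Campi and Garatti 2023). To our knowledge, the consistency of the original algorithm had not been decided.

The general lower bounds in (Devroye et al. 1996, Chap. 7) either let the distribution depend on $N$ or give a bound that tends to zero. Closer in spirit to our results are the inconsistency examples for greedy trees and forests in (Devroye et al. 1996, Chap. 20; Biau et al. 2008). Our proof borrows the Markov property of Poisson processes at stopping sets (Zuyev 1999), and two devices from queueing theory: a stationary majorant (Loynes 1962) and coupling at renovation times (Borovkov 1984).

## 2 The GEM algorithm and its lower bounds

We restate the real algorithm of (Campi 2010).

THE GEM ALGORITHM

0. Take $x_B=x_1$ as *base*, and set $P=\{2,\dots,N\}$, $Q=\emptyset$. The instances indexed by $P$ are called *remaining*. Those among them whose label is not $y(x_B)$ are called *opposite*.

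1. With $G(x)=(x-x_B)^TA(x-x_B)+b^T(x-x_B)$, minimize $Trace(A)$ over $A\succeq0$ and $b\in\mathbb R^d$, subject to $G\ge1$ at all opposite instances. Ties are broken by the smallest $\|b\|$, and then lexicographically. If $|Q|>k-d(d+3)/2$, $A$ must be a multiple of the identity. If $|Q|\ge k-d$, also $b=0$ is imposed; we call this a *ball step*.

2. Give the region $\{G<1\}$ the label $y(x_B)$ and delete its instances from $P$. Stop if $P=\emptyset$. Add to $Q$ the *active* instances, that is, the remaining instances on the boundary of the region. Stop if $|Q|\ge k$. Otherwise take as new base the active instance furthest from $x_B$, and return to point 1.

3. The value $\hat y_N(x)$ is the label of the first region that contains $x$, and is *unknown* if there is none.

We shall use the following property.

**(H)** Suppose that $|Q|\le k-d-1$, that there are opposite instances, and that the projection $x'$ of $x_B$ on their convex hull differs from $x_B$. Then the region is the half-space $\{x:(x-x')^T(x'-x_B)<0\}$.

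Indeed, the pair $A=0$, $b=(x'-x_B)/\|x'-x_B\|^2$ is feasible. Any other $b$ that is feasible with $A=0$ satisfies $b^T(x'-x_B)\ge1$, and so has a larger norm.

A planar picture explains the trap. Put four small cells on a horizontal line, at $-1,\,-1+\lambda,\,1-\lambda,\,1$ with $\lambda$ small, and label them $0,1,0,1$. Suppose the base is in the third cell, just below the convex hull of the remaining instances of label 1. By (H), the region is bounded by a line through one low instance of the second cell and one of the fourth. The former is further away and becomes the base. It lies just below the hull of label 0, so the situation repeats with the labels exchanged. The line rises by an amount of order $1/N$ at each step.

In higher dimension we add pairs of cells on which the bounding hyperplane rocks like a seesaw. The rocking makes the slices thick where their label is wrong and thin where it is right.

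**Theorem 1** *For every $d\ge10$ there is a clustered mechanism in $\mathbb R^d$ such that, for all sufficiently large $N$, the following hold together with probability at least $1-2/\sqrt d$:*

(a) *$PC(\hat y_N)\le3/\sqrt d$ for every $k$ with $2d<k\le N-1$;*

(b) *$PE(\hat y_N)\ge1-3/\sqrt d$ for $k=N-1$.*

*Moreover, if $k/N\to\epsilon\in(0,1-3/\sqrt d)$, then for all sufficiently large $N$ the real and the ideal algorithm return the same classifier with probability at least $1-2/\sqrt d$.*

**Theorem 2** *For every $d\ge2$ there is a clustered mechanism in $\mathbb R^d$ with $2d+1$ cells such that, for $k=N-1$ and all sufficiently large $N$,*

$$\mu^N\{PE(\hat y_N)\ge0.24\}\ge0.49.$$

Both theorems are proved in Sect. 4.

## 3 Practical consequences

(i) *Tightness of the Beta bound.* Under the last statement of Theorem 1, the two sides of (1) differ by at most $2/\sqrt d$ for every $t$. As $d$ grows, the range of $\epsilon$ fills $(0,1)$. Thus separation of the classes and absence of noise give no dimension-free asymptotic improvement of (1), at any risk level.

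(ii) *Many unknowns need not signal a hard problem.* In the same situation, with probability at least $1-2/\sqrt d-o(1)$, the *unknown* region has mass at least $1-\epsilon-3/\sqrt d-o(1)$. Collecting more data does not remove it.

(iii) *Voting.* Take $k=N-1$ and train $N$ machines, each starting from a different example. For the mechanism of Theorem 1 and large $N$, each machine errs on a set of expected mass at least $1-5/\sqrt d$. By Markov's inequality, their majority vote has expected error at least $1-10/\sqrt d$.

(iv) *A remedy.* The trap exists because $b$ is free of cost, so that the base can be arbitrarily close to the boundary of its own region. A small change prevents this.

**Proposition 1** *Replace the cost in point 1 by $Trace(A)+\|b\|^2$. Suppose that $\mu$ has a density, that its support has diameter at most $\Gamma$, and that the two classes are at distance at least $\gamma>0$. Put $\bar d=d(d+3)/2$ and $k_0=\bar d\,(1+4\sqrt d\,\Gamma/\gamma)^d$. If $k\ge k_0+\bar d$, then almost surely there is no unknown region, and $E[PE(\hat y_N)]\le k_0/N$.*

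*Proof* The pair $(I/\gamma^2,0)$ is feasible, so the optimal cost is at most $d/\gamma^2$. Hence $G\le\frac14+\frac12$ within distance $\gamma/(2\sqrt d)$ of the base. The bases are therefore separated by this distance, and a comparison of volumes bounds their number by $k_0/\bar d$.

The Helly argument in (Campi 2010, Sect. 5) uses only convexity, and shows that almost surely each step has at most $\bar d$ active instances. So $|Q|\le k_0$ throughout, and the algorithm stops with $P=\emptyset$. Its last program has no constraints, and its last region is $\mathbb R^d$.

Now run the algorithm on $N+1$ examples. If $x_{N+1}$ is never active, deleting it changes no region, so $\hat y_N$ classifies it correctly. By exchangeability of $x_2,\dots,x_{N+1}$, it is active with probability at most $k_0/N$. □

(v) *Scope.* Theorems 1 and 2 do not cover versions of GEM that use only balls centered at the base. Nor do they cover the variant, mentioned in (Campi 2010), that tries every first base and keeps the best machine. We do not estimate how large $N$ must be, and we do not know whether the order $1/\sqrt d$ is the worst possible.

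## 4 Proof of Theorems 1 and 2

We first study the slicing regime by itself, on Poisson data. We then build mechanisms that lead GEM into it.

### 4.1 The sweep

Let $n=d-1$ and write $x=(u,z)\in\mathbb R^n\times\mathbb R$, where $z$ is the *height*. Fix $0<\lambda<1/(10n)$. Let $v_1,\dots,v_n$ be the canonical basis of $\mathbb R^n$, and put

$$c=(1-n\lambda,\lambda,\dots,\lambda),\qquad v_0=-c,\qquad f=\tfrac34v_1+\tfrac18v_0 .$$

The numbers $\beta_0=1/(2-\lambda)$ and $\beta_i=c_i/(2-\lambda)$, $i\ge1$, satisfy

$$\sum_{i=0}^n\beta_i=1,\qquad\sum_{i=0}^n\beta_iv_i=0,\qquad1<2\beta_0<2,\qquad\lambda\le2\beta_i<1\quad(i\ge1).\tag{2}$$

Thus $0$ and $f$ are interior to the simplex with vertices $v_0,\dots,v_n$. So is $-v_0$, whose barycentric coordinates are $(2\beta_0-1,2\beta_1,\dots,2\beta_n)$. A direct computation gives

$$\|u-v_0\|>1.5\quad\text{and}\quad\|u-v_i\|<1.45\ \ (i\ge1),\qquad\text{for }u\in\{-v_0,f\}.\tag{3}$$

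For $y\in\{0,1\}$, let $v_i^y=(2y-1)v_i$, and let $B_i^y$ be the closed ball of radius $w$ about $v_i^y$. There is $r=r(\lambda)\in(0,1]$ such that, for all small $w$:

**(S1)** every simplex with one vertex in each of $B_0^1,\dots,B_n^1$ contains the balls of radius $r$ about $0$, $-v_0$ and $f$;

**(S2)** the origin is not in the convex hull of any $n$ of the balls $B_0^1,\dots,B_n^1$.

The mirror statements hold for $y=0$. We always take $w$ this small, and also $w<\min\{r/2,\lambda/4,1/100\}$.

The set $C_i^y=B_i^y\times[0,\infty)$ is a *column* of label $y$. Consider a locally finite set of points in the $2d$ columns, with positive heights and with no $d+1$ points on a hyperplane. Let $y_j=1$ for odd $j$ and $y_j=0$ for even $j$.

The *sweep* is a sequence of affine functions $h_j$ on $\mathbb R^n$. Put $h_0=0$ and $H_j=\max\{h_0,\dots,h_j\}$. A point $(u,z)$ of the configuration is *alive* at step $j$ if $z\ge H_{j-1}(u)$. We define $h_j$ by two requirements:

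- $h_j(u)\le z$ at all alive points of label $y_j$;
- equality holds at one alive point in each column of label $y_j$.

These $d$ points are the *anchors* of step $j$.

The function $h_j$ exists whenever each column of label $y_j$ has an alive point. To see this, maximize $h(0)$ under the first requirement; the maximum is attained by (S1). If a column had no contact point, (S2) would give an affine function that is positive at $0$ and negative on the other $n$ balls. Adding a small multiple of it would increase $h(0)$.

The function $h_j$ is also unique. The difference of two solutions is nonnegative at the anchors of one and nonpositive at those of the other. By (S1), it vanishes near $0$.

A location $(u,z)$ in a column is *swept at step $j$* if $H_{j-1}(u)\le z<h_j(u)$. It is *wrongly swept* if the column has label $y_j$. The name reflects that GEM will give the half-space below $h_j$ the label $1-y_j$.

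Fix $K\ge1$, and put

$$a_0=a_1=1,\quad\phi_0=\phi_1=\tfrac12,\qquad a_i=K,\quad\phi_i=\tfrac3{2K}\quad(i\ge2).$$

In the *Poisson model*, the points form a Poisson process with intensity $\nu_i^y(du)\,dz/a_i$ on $C_i^y$. Here each $\nu_i^y$ is any absolutely continuous measure on $B_i^y$ with total mass in $[1-w,1]$.

**Proposition 2** *Given $d$, $K$ and $\delta>0$, there is $\lambda$ with the following property. For all sufficiently small $w$, all $\nu_i^y$ as above, and all sufficiently large $T$, with probability at least $1-\delta$:*

(i) *all anchors of the first $T$ steps have height below $(1+\delta)T$;*

(ii) *for all $y$, $i$ and $u\in B_i^y$, the part of $\{u\}\times[0,(1+\delta)T]$ that is wrongly swept in these steps has length at least $(1-\phi_i-\delta)T$.*

### 4.2 Proof of Proposition 2

Define

$$\Delta_j=h_j-h_{j-1},\qquad s_j=2\Delta_j(0),\qquad g_{j,i}=\Delta_j(v_i^{y_j}),\qquad S_T=\sum_{j=1}^Ts_j,\qquad\eta=w/r,$$

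with $s_0=g_{0,i}=0$. Since $\Delta_j$ is affine,

$$s_j=\sum_i2\beta_ig_{j,i},\qquad\Delta_j(v_i^{1-y_j})=s_j-g_{j,i}.\tag{4}$$

The function $\Delta_j$ is nonnegative at the anchors of step $j$, and by general position it is not identically zero. By (S1), $s_j>0$ and $\|\nabla\Delta_j\|\le s_j/(2r)$. Moreover,

$$\Delta_j>0\text{ on }B_0^{1-y_j},\qquad\text{and }\Delta_j\text{ varies by at most }\eta s_j\text{ on each }B_i^y.\tag{5}$$

Call the index $i$ *stale* at step $j$ if $C_i^{y_j}$ contains an anchor of an earlier step that is still alive. Otherwise call it *fresh*. All indexes are fresh at steps 1 and 2. Index $0$ is always fresh, because by (5) its anchor is swept at the next step.

The first lemma gives an approximate recursion for the $g_{j,i}$. Its errors are controlled in total, not step by step.

**Lemma 1** *On an extension of the probability space there are independent exponential variables $\xi_{j,i}$ with means $a_i$, variables $\kappa_j\ge0$, and an integrable $Z$, such that $g_{j,i}\ge-\kappa_j$ and*

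$$\begin{aligned}
i\text{ fresh at step }j:&\quad|g_{j,i}-\xi_{j,i}|\le\kappa_j,&&\quad g_{j-1,i}-s_{j-1}\le\kappa_j,\\
i\text{ stale at step }j:&\quad|g_{j,i}-(g_{j-1,i}-s_{j-1})|\le\kappa_j,&&\quad g_{j-1,i}-s_{j-1}\ge-\kappa_j.
\end{aligned}\tag{6}$$

*Moreover, for all $T$,*

$$\sum_{j\le T}\kappa_j\le20\,d\,\eta\,S_T+Z.\tag{7}$$

*Proof* Fix $i$ and omit it from the notation. Set $h_{-1}=H_{-1}=0$ and

$$e_j=\eta(s_j+s_{j-1}),\qquad D_j=s_{j-1}-g_{j-1},\qquad q_j=g_j+D_j,\qquad\pi_j=\max_{B^{y_j}}(H_j-h_j).$$

By (4), $D_j$ and $q_j$ are the values of $\Delta_{j-1}$ and $h_j-h_{j-2}$ at the center of $B^{y_j}$. By (5), these two functions vary by at most $e_j$ on that ball. Note that $\pi_j\ge0$ and $\pi_{-1}=\pi_0=0$.

At the anchor of step $j$ we have $h_j\ge\max\{h_{j-1},h_{j-2}\}$. Also, $H_j-h_j=\max\{H_{j-2}-h_j,\,-\Delta_j,\,0\}$. These facts give

$$q_j\ge D_j^+-e_j,\qquad\pi_j\le(\pi_{j-2}-q_j)^++e_j.\tag{8}$$

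*Stale case.* An earlier anchor $(u,z)$ is alive, so $h_j(u)\le z\le H_{j-2}(u)$. Hence

$$q_j\le\pi_{j-2}+e_j.\tag{9}$$

*Fresh case.* If $j\ge3$, the anchor of step $j-2$ was swept at step $j-1$. So $\Delta_{j-1}$ is positive there, and

$$D_j\ge-e_j.\tag{10}$$

This also holds for $j=1$.

Let $\tilde\xi_j$ be the minimum of $z-H_{j-1}(u)$ over the alive points of the column, and let $\xi_j$ be $\tilde\xi_j$ times the total mass of $\nu^{y_j}$. The value of $\Delta_j$ at the anchor is at least $\tilde\xi_j$ and at most $2s_j/r$. Thus $0\le\tilde\xi_j-\xi_j\le2e_j$. Now write

$$h_j-h_{j-2}=(h_j-H_{j-1})+\max\{H_{j-2}-h_{j-2},\,\Delta_{j-1}\}.$$

The first term is at least $\tilde\xi_j$ at the anchor, and at most $\tilde\xi_j$ at the point attaining the minimum. On the whole ball, the second term lies between $D_j^+-e_j$ and $D_j^++\pi_{j-2}+e_j$. Therefore

$$-2e_j\le q_j-\xi_j-D_j^+\le\pi_{j-2}+4e_j.\tag{11}$$

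*The law of the $\xi_{j,i}$.* Let $\mathcal F_j$ be generated by the anchors of steps $1,\dots,j$. By the uniqueness in Sect. 4.1, these anchors do not change if the configuration is altered strictly above the graph of $H_j$. Apply the multivariate Mecke formula (Last and Penrose 2017, Chap. 4) to the list of anchors. It shows that, given $\mathcal F_j$, the points strictly above this graph form a Poisson process with the original intensity.

In a fresh column all alive points are strictly above $H_{j-1}$. Hence, given $\mathcal F_{j-1}$, the $\xi_{j,i}$ of the fresh indexes are independent exponentials with means $a_i$. For the stale indexes, let the $\xi_{j,i}$ be auxiliary independent exponentials with means $a_i$.

The vector $(\xi_{j,i})_i$ need not be $\mathcal F_j$-measurable. We replace it by a draw from its conditional law given $\mathcal F_j$, using new independent randomness for each $j$. Relation (11) is preserved almost surely, since all its other terms are $\mathcal F_j$-measurable. Given $\mathcal F_{j-1}$ and the randomness used for the earlier draws, the new vector still has the product exponential law. The new vectors are therefore independent over $j$.

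*Summation.* Put $\rho_j=q_j-\xi_j-D_j^+$ in the fresh case, and $\rho_j=q_j$ in the stale case. By (8), (9) and (11),

$$-2e_j\le\rho_j\le\min\{q_j,\pi_{j-2}\}+4e_j\le\pi_{j-2}-\pi_j+5e_j.$$

So $|\rho_j|\le\pi_{j-2}-\pi_j+9e_j$. The sum telescopes and gives $\sum_{j\le T}|\rho_j|\le18\eta S_T$.

Restore the index $i$ and let $\kappa_j=e_j+\sum_i|\rho_{j,i}|$. For $j=2$, where (10) is not available, add $Z=\sum_i|D_{2,i}|$ to $\kappa_2$. Then (7) holds, and (6) follows from (8) and (10). The bound $g_{j,i}\ge-\kappa_j$ follows from (5), since $\Delta_j\ge0$ at the anchor.

Finally, $Z\le2ds_1/r$, and $s_1/2=h_1(0)$ is at most the largest of the $d$ minimal heights in the columns of label 1. So $Z$ is integrable. □

We next compare the sweep with an explicit process. Put $\zeta_j=\xi_{j,0}+\xi_{j,1}$, and $g^*_{j,i}=\xi_{j,i}$ for $i=0,1$. For $i\ge2$, put $g^*_{1,i}=\xi_{1,i}$ and

$$g^*_{j+1,i}=\begin{cases}g^*_{j,i}-\zeta_j,&\text{if }g^*_{j,i}>\zeta_j,\\ \xi_{j+1,i},&\text{otherwise.}\end{cases}\tag{12}$$

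With $d$ and $K$ fixed, call a random sequence $(\chi_j)$ *negligible* if

$$\lim_{\lambda\to0}\ \limsup_{w\to0}\ \sup_\nu\ \limsup_{T\to\infty}\ \frac1T\sum_{j\le T}E|\chi_j|=0.$$

**Lemma 2** *The sequences $s_j-\zeta_j$ and $g_{j,i}-g^*_{j,i}$, $0\le i\le n$, are negligible.*

*Proof* (a) *A majorant.* Extend the independent array $\xi$ to all $j\in\mathbb Z$, and define

$$X_j=\max_i\ \sup_{l\le j}\Big(\xi_{l,i}-\sum_{m=l}^{j-1}\xi_{m,0}\Big).$$

This sequence is stationary, and its law does not depend on $\lambda$, $w$ or $\nu$. It is integrable, because the expected positive part of the term with index $l$ decays geometrically in $j-l$. It satisfies $X_j\ge\xi_{j,i}$ and $X_j\ge X_{j-1}-\xi_{j-1,0}$. Hence $0\le g^*_{j,i}\le X_j$.

For $i\ge1$, relations (2) and (4) and the freshness of index 0 give

$$s_j\ge\xi_{j,0}+2\beta_ig_{j,i}-4\kappa_j.$$

So, in the stale case,

$$g_{j,i}\le(1-2\beta_i)g_{j-1,i}-\xi_{j-1,0}+4\kappa_{j-1}+\kappa_j.$$

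Let $Y_0=\kappa_0=0$ and $Y_j=(1-\lambda)Y_{j-1}+4\kappa_{j-1}+\kappa_j$. Induction on $j$ yields

$$|g_{j,i}|\le X_j+Y_j,\qquad s_j\le2(X_j+Y_j).\tag{13}$$

By (7),

$$\sum_{j\le T}Y_j\le\frac5\lambda\sum_{j\le T}\kappa_j\le\frac{200\,d\eta}\lambda\sum_{j\le T}(X_j+Y_j)+\frac{5Z}\lambda.$$

For fixed $\lambda$, $\eta\to0$ as $w\to0$, so the terms $Y_j$ on the right can be absorbed on the left. Thus $Y_j$ is negligible, and so are $\kappa_j\le Y_j$ and $\eta s_j$.

We shall also use that, by integrability, $E[X_j\mathbb I_{\mathcal A}]$ tends to zero with the probability of the event $\mathcal A$, uniformly in all parameters.

(b) *Indexes 0 and 1.* The claim for $i=0$ follows from (6). As $\lambda\to0$, the vector $(2\beta_i)_i$ tends to $(1,1,0,\dots,0)$. By (4) and (13), the sequence $\chi_j=s_j-\xi_{j,0}-g_{j,1}$ is therefore negligible.

If index 1 is stale at step $j$, then (6) gives $\xi_{j-1,0}\le\kappa_j+|\chi_{j-1}|$. For any $t>0$, this event has probability at most $t+E[\kappa_j+|\chi_{j-1}|]/t$. So the indicator of staleness is negligible. Since

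$$|g_{j,1}-\xi_{j,1}|\le Y_j+2X_j\,\mathbb I\{1\text{ is stale at step }j\},$$

the claim holds for $i=1$, and hence for $s_j-\zeta_j$.

(c) *Indexes $i\ge2$.* The sequence $\kappa'_j=Y_j+|s_j-\zeta_j|$ is negligible. Fix an integer $M$ and $t\in(0,1)$. Call a step $j>M$ *good* if:

1. $\zeta_l>X_l+1$ for some $l\in\{j-M,\dots,j-1\}$;
2. $|g^*_{m,i}-\zeta_m|>t$ for all $m\in\{j-M,\dots,j\}$;
3. $\kappa'_{j-M}+\dots+\kappa'_j<t$.

Suppose $j$ is good, and take $l$ as in condition 1. Then $g_{l,i}-s_l<-1+\kappa'_l<-\kappa_{l+1}$. By (6), $i$ is fresh at step $l+1$. Also, $g^*_{l+1,i}=\xi_{l+1,i}$. This proves the case $m=l+1$ of

$$|g_{m,i}-g^*_{m,i}|+|s_m-\zeta_m|\le\kappa'_{l+1}+\dots+\kappa'_m,\qquad l<m\le j.\tag{14}$$

Assume (14) for some $m<j$. By conditions 2 and 3, $g_{m,i}-s_m$ has the sign of $g^*_{m,i}-\zeta_m$, and its modulus exceeds $\kappa_{m+1}$. By (6), $i$ is stale at step $m+1$ if this sign is positive, and fresh if it is negative. So (6) and (12) take the same branch, and (14) follows for $m+1$.

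Thus $|g_{j,i}-g^*_{j,i}|<t$ at good steps. At all other steps this difference is at most $2X_j+Y_j$. It remains to bound the probability that a step is not good.

The event $\zeta_l>X_l+1$ has positive probability. Indeed, $X_l=\max\{\max_i\xi_{l,i},\,X_{l-1}-\xi_{l-1,0}\}$, so the event occurs when $\xi_{l,0}$ and $\xi_{l,1}$ are both large enough. By ergodicity of the array $\xi$, condition 1 fails with a probability that depends only on $M$ and tends to zero as $M\to\infty$.

The variable $\zeta_m$ is independent of $g^*_{m,i}$ and has density at most 1. So condition 2 fails with probability at most $2t(M+1)$. For fixed $M$ and $t$, the indicator that condition 3 fails is negligible, by Markov's inequality. Taking first $M$ large and then $t$ small completes the proof. □

*Proof of Proposition 2* For $i\ge2$, induction and lack of memory show that $g^*_{j,i}$ is exponential with mean $K$. It is independent of $\zeta_j$, so $E(\zeta_j-g^*_{j,i})^+\le E\zeta_j^2/(2K)=3/K$. Hence, for all $i$,

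$$E\zeta_j=2,\qquad Eg^*_{j,i}=a_i,\qquad E(\zeta_j-g^*_{j,i})^+\le2\phi_i.\tag{15}$$

These three sequences obey the law of large numbers in $L^1$, both along even and along odd $j$. For $\zeta_j$, and for $i\le1$, the terms are independent. For $i\ge2$, restart (12) from $\xi_{j-M,i}$ at step $j-M$. Both runs are bounded by $X$, so they agree at step $j$ under condition 1. The sequences are thus uniform $L^1$ limits of stationary $M$-dependent sequences.

By (4),

$$h_T(v_i^y)=\sum_{j\le T,\ y_j=y}g_{j,i}+\sum_{j\le T,\ y_j\ne y}(s_j-g_{j,i}).$$

By Lemma 2 and (15), this quantity divided by $T$ is close in $L^1$ to $\frac12a_i+\frac12(2-a_i)=1$. Choose $\lambda$ small, then $w$ small, then $T$ large. With probability at least $1-\delta$ we then have $\eta S_T\le\delta T/8$ and, for all $y$ and $i$,

$$\max_{m\in\{T-1,T\}}|h_m(v_i^y)-T|\le\frac{\delta T}8,\qquad\sum_{j\le T,\ y_j\ne y}(s_j-g_{j,i})^+\le\Big(\phi_i+\frac\delta8\Big)T.$$

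By (8), $q_j\ge-e_j$. Hence, along the steps $j\le T$ with $y_j=y$, the value $h_j(v_i^y)$ exceeds its last value by at most $2\eta S_T$. Each $h_j$ varies by at most $\eta S_T$ on $B_i^y$. This proves (i).

Above any $u\in B_i^y$, all heights below $h_T(u)\ge(1-\delta/4)T$ have been swept. The length swept at steps with $y_j\ne y$ is at most

$$\sum_{j\le T,\ y_j\ne y}\Delta_j(u)^+\le(\phi_i+\delta/4)T.$$

The rest is wrongly swept, which proves (ii). □

### 4.3 From the sweep to GEM

Our mechanisms are described by finitely many labeled *sites*. The cell of a site $(u,z)$ is

$$\{(u',z'):\|u'-u\|\le\tau,\ z\le z'\le z+\tau\}.$$

The size $\tau\le w/2$ is chosen last and does not depend on $N$. For small $\tau$ the mechanism is clustered. Almost surely no $d+1$ instances lie on a hyperplane, and we assume this from now on.

Each column $C_i^y$ receives one or more sites of label $y$ at height 0, within $w/2$ of $v_i^y$. Their cells are the *column cells*, and they share equally the mass $p/(a_i\Lambda)$. Here $p<1$ is the total mass of all column cells, and

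$$\Lambda=\sum_{y,i}\frac1{a_i}=4+\frac{2(d-2)}K,\qquad\alpha=\frac1\Lambda\sum_{y,i}\frac{\phi_i}{a_i}=\frac{2+3(d-2)/K^2}\Lambda.$$

We shall have $K\ge2$ and $\delta<1/8$, with $\lambda$ and $w$ as in Proposition 2.

**Lemma 3** *Run the sweep on those of $x_2,\dots,x_N$ that lie in column cells. One fixed cell, holding at most a fraction $w$ of the mass of its column, may be discarded first. For large $N$ there is $T$ such that the following holds with probability at least $1-2\delta/\sqrt{1-p}$. The first $T$ steps are defined, and the part $W$ of the retained cells that they sweep wrongly satisfies*

$$\mu(W)\ge p(1-w)(1-\alpha-2\delta).$$

*Proof* First replace the sample by a Poisson process with intensity $(N-1)\mu$. Stretch the heights so that $\tau$ becomes $L=(N-1)p/\Lambda$; this operation commutes with the sweep. The result is the Poisson model cut at height $L$.

Take $T=\lfloor L/(1+\delta)\rfloor$. On the event of Proposition 2, the cut does not affect the first $T$ steps, by (i). Integrating (ii) gives the bound on $\mu(W)$ for large $N$.

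Given their number, the points in the column cells have the same law under both sampling schemes. The ratio between the binomial and the Poisson probability that this number is $m$ equals

$$\frac{\Pr\{Poisson((N-1)(1-p))=N-1-m\}}{\Pr\{Poisson(N-1)=N-1\}}.$$

By Stirling's formula, this is at most $2/\sqrt{1-p}$ for large $N$, uniformly in $m$. The failure probability $\delta$ is multiplied by at most this factor. □

The *floor* is the site $F=(f,-4)$, with label 0. Put $\sigma=\lambda/(3d)$.

**Lemma 4** *Let $\tau$ be small enough. Suppose that at some stage the base of GEM is in the floor cell. Suppose also that every remaining instance lies in a column cell, in the floor cell, or in $\{\|u\|\le2,\ z\ge\sigma\}$. Run the sweep on the remaining instances of the column cells.*

*As long as the sweep is defined and $|Q|\le k-d-1$, the $j$-th subsequent region of GEM is $\{z<h_j(u)\}$, with label $1-y_j$. Its active instances are the anchors of step $j$, and the next base is the anchor in $C_0^{y_j}$.*

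*Proof* The anchors have heights in $[0,\tau]$. By (S1), $\|\nabla h_j\|\le\tau/r$, and $|h_j(u)|\le3\tau/r$ for $\|u\|\le2$. So the floor cell is below every $h_j$, and the instances of height at least $\sigma$ are above every $h_j$.

We argue by induction on $j$. The remaining instances of the column cells are exactly the alive points. Hence all opposite instances are on or above the graph of $h_j$.

The base is strictly below this graph; for $j\ge2$ this follows from (5). Its horizontal position is within $w$ of $f$ if $j=1$, and within $w$ of $v_0^{1-y_j}=-v_0^{y_j}$ if $j\ge2$. Projecting the base orthogonally on the graph moves it horizontally by at most $5\tau/r$. By (S1), the projection lies in the simplex spanned by the anchors.

This point is therefore the projection of the base on the hull of the opposite instances, and (H) gives the region. By (3), for small $\tau$ the furthest anchor is the one in $C_0^{y_j}$. □

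*Proof of Theorem 2* Use the $2d$ sites $(v_i^y,0)$ and the floor. Take $p=1/2$ and $K=3$, so that $\alpha=1/2$.

With probability $1/2$, $x_1$ is in the floor cell. With probability tending to one, so are at least $d+1$ other instances. These never become active, so that $|Q|\le N-1-(d+1)=k-d-1$ throughout.

By Lemma 4, GEM follows the sweep and misclassifies all of $W$. Since $x_1$ is independent of the other instances, Lemma 3 gives

$$PE(\hat y_N)\ge\tfrac12(1-w)\big(\tfrac12-2\delta\big)$$

with probability at least $\frac12(1-2\sqrt2\,\delta)-o(1)$. It remains to take $\delta$ and $w$ small. □

### 4.4 Proof of Theorem 1

Take $K=\sqrt{d-2}$. Then $\Lambda=4+2\sqrt{d-2}>2\sqrt d$ and $\alpha=5/\Lambda$. Fix $\omega>0$ such that

$$4/\Lambda+2\omega<2/\sqrt d,\qquad6/\Lambda+\omega<3/\sqrt d.\tag{16}$$

The column cells will now carry almost all the mass. We add light cells for two purposes: to lead GEM to the floor from most starting points, and to absorb its final ball steps.

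**The sites.** We use the following sites, together with their images under $(u,z)\mapsto(-u,z)$. Each image receives the opposite label.

- The column sites $(v_0,0)$ and $(v_1,0)$, with label 1.
- For each $i\ge2$, a number $\lceil1/w\rceil$ of column sites $(u_O,0)$ with label 1, where the $u_O$ are distinct *unit* vectors within $w/2$ of $v_i$. These sites and their images are called *outer*.
- The floor $F=(f,-4)$, with label 0.
- A *stack* of sites $(v_0,l\sigma)$, $l=1,\dots,d$, with labels $0,1,0,\dots$.
- One *ceiling* site of label 0 for each outer site $O=(u_O,0)$ of label 1, defined next.

For a number $\theta<1$ close to 1, the same for all $O$, let

$$\ell_O(u,z)=u_O^Tu-\theta-\tfrac14(\theta-u_O^Tf)\,z.$$

Then $\ell_O(F)=0$ and $\ell_O(O)>0$. At the image of the floor, $\ell_O(-f,-4)=-2u_O^Tf>0$, because $f_i=-\lambda/8$ for $i\ge2$ and $w<\lambda/4$. For $\theta$ close to 1, $\ell_O$ is negative at all other column sites and at all stack sites. Indeed, their heights are nonnegative, and their horizontal positions lie in the unit ball and differ from $u_O$.

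Let $O'$ be the orthogonal projection of $O$ on $\{\ell_O=0\}$. The ceiling site of $O$ is the point of height 1 on the ray from $F$ through $O'$. As $\theta\to1$, we have $O'\to O$, and the ceiling site tends to $(\frac54u_O-\frac14f,\,1)$.

So, for $\theta$ close to 1, all sites are distinct, the ceiling sites satisfy $\|u\|<3/2$, and each $O'$ has height below $1/2$. Moreover, $\ell_O(\tilde O')<0$ for every other outer site $\tilde O$ of label 1. Since $\ell_O(F)=0$, it follows that $\ell_O$ is negative at the ceiling site of $\tilde O$.

The cells other than the column cells share the mass $1-p$ equally. The parameters are chosen in the order $p,\delta,\lambda,w,\theta,\tau$.

**The first step.** Suppose that every cell contains one of $x_2,\dots,x_N$, and that $x_1$ is in the cell of an outer site $O$. By symmetry, we may assume that $O$ has label 1. Let $k>2d$.

All sites of label 0 satisfy $\ell_O\le0$, with equality only at $F$ and at the ceiling site of $O$. The point $O'$ lies on the segment between these two sites. Hence $O'$ is the projection of $O$ on the convex hull of the sites of label 0.

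Projection on a compact convex set is continuous in the point and, for the Hausdorff distance, in the set. By (H), the first region thus tends to $\{\ell_O>0\}$ as $\tau\to0$, uniformly over the samples considered. For small $\tau$, it contains the cell of $O$ and the image of the floor cell. Its closure misses all other column cells and all stack cells.

For the same reason, the active instances of label 0 lie in the floor cell or in one ceiling cell. The projection of $x_1$ is a convex combination of them and has height below 1, so at least one of them is in the floor cell. The ceiling cells are within distance 3 of $x_1$, and the floor cell is further away. The second base is therefore in the floor cell.

At this stage $|Q|\le d\le k-d-1$. Lemma 4 applies, with the cell of $O$ discarded, and GEM performs at least one step of the sweep.

**The good event.** The instance $x_1$ falls in an outer cell with probability $p(1-4/\Lambda)$. Condition on this cell and apply Lemma 3. Take $p$ close to 1, and then $\delta$ and $w$ small. For large $N$, we obtain an event of probability at least $1-4/\Lambda-\omega$ on which the suppositions above hold, the first $T$ steps of the sweep are defined, and

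$$\mu(W)\ge1-5/\Lambda-\omega.\tag{17}$$

Neither this event nor $W$ depends on $k$. On this event there are two cases.

*Case 1: GEM performs all $T$ steps of the sweep.* Then it misclassifies all of $W$, whatever it does later. By (16) and (17), $PE(\hat y_N)\ge1-3/\sqrt d$, and so $PC(\hat y_N)\le3/\sqrt d$.

This case occurs for $k=N-1$. Indeed, the two stacks contain at least $2d$ instances, none of which becomes active during these steps. So $|Q|\le N-1-2d\le k-d-1$.

*Case 2: $|Q|$ reaches $k-d$ earlier.* Only ball steps follow. The base is in the cell of one of the two sites $(v_0^y,0)$, just below a stack whose instances are all remaining.

Along this site and its stack, consecutive sites are at distance $\sigma$ and have alternating labels. All other sites are at distance at least $\lambda=3d\sigma$ from them. So, for small $\tau$, the $l$-th ball has radius below $2\sigma$, covers the whole cell of its center, and has a new active instance in the $l$-th cell of the stack. After at most $d$ balls, GEM stops with $|Q|=k$ and $P\ne\emptyset$.

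The balls meet only one column cell, whose mass is at most $1/\Lambda$. Outside this cell, each point of $W$ is either misclassified or left *unknown*. By (16) and (17),

$$PC(\hat y_N)\le1-\mu(W)+1/\Lambda\le6/\Lambda+\omega<3/\sqrt d.$$

This proves (a) and (b).

Finally, let $k/N\to\epsilon\in(0,1-3/\sqrt d)$. The $Beta(k,N-k)$ law concentrates at $\epsilon$, so by (1) the probability of Case 1 tends to zero. By (16), for large $N$ Case 2 has probability at least $1-4/\Lambda-2\omega>1-2/\sqrt d$. In Case 2 the set $P$ does not become empty, and the real and the ideal algorithm coincide. □

## References

Biau, G., Devroye, L., & Lugosi, G. (2008). Consistency of random forests and other averaging classifiers. *Journal of Machine Learning Research*, *9*, 2015–2033.

Borovkov, A. A. (1984). *Asymptotic methods in queuing theory*. Chichester: Wiley.

Bousquet, O., Hanneke, S., Moran, S., & Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. In *Proceedings of the 33rd conference on learning theory*.

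Calafiore, G. C. (2026). Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355.

Campi, M. C. (2010). Classification with guaranteed probability of error. *Machine Learning*, *80*, 63–84.

Campi, M. C., & Garatti, S. (2023). Compression, generalization and learning. *Journal of Machine Learning Research*, *24*.

Carè, A., Ramponi, F. A., & Campi, M. C. (2018). A new classification algorithm with guaranteed sensitivity and specificity for medical applications. *IEEE Control Systems Letters*, *2*, 393–398.

Devroye, L., Györfi, L., & Lugosi, G. (1996). *A probabilistic theory of pattern recognition*. New York: Springer.

Garatti, S., & Campi, M. C. (2022). Compression at the service of learning: a case study for the Guaranteed Error Machine. In *IEEE conference on decision and control*.

Garatti, S., & Campi, M. C. (2026). Learning by compression: risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442.

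Last, G., & Penrose, M. (2017). *Lectures on the Poisson process*. Cambridge: Cambridge University Press.

Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society*, *58*, 497–520.

Manganini, G., Falsone, A., & Prandini, M. (2015). A majority voting classifier with probabilistic guarantees. In *IEEE multi-conference on systems and control*.

Zuyev, S. (1999). Stopping sets: Gamma-type results and hitting properties. *Advances in Applied Probability*, *31*, 355–366.
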